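# Light-tailed densities whose mixtures have no more modes than components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of components of a mixture is often used as a bound on its number of modes. This practice is examined for univariate location-scale mixtures with positive weights. The component density is assumed to be bounded, to vanish at infinity and to be smooth outside a finite set. When all its exponential moments are finite, a complete answer is obtained. The bound is valid for every mixture if and only if the density is normal, or convex on each side of a point, or zero on one side of a point and monotone on the other. In all other cases, $m$ components can produce at least $8m/7-O(1)$ modes. For a smooth density with arbitrary tails, $2m-O(1)$ modes can be produced unless the $n$th derivative changes sign exactly $n$ times for every $n$. The factor 2 is optimal.

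**Keywords:** Bell-shaped function, Critical bandwidth, Mixture model, Mode, Normal distribution

## 1. Introduction

Following Silverman (1981), the number of modes $N(f)$ of a density $f$ is commonly used to decide how much smoothing a sample requires. In practice this number is often inferred from a mixture model. One knows that the population consists of $m$ groups with a common shape $K$, so that

$$f(x)=\sum_{i=1}^m w_i\,K\Big(\frac{x-\mu_i}{s_i}\Big),\qquad w_i\ge0,\quad \mu_i\in\mathbb R,\quad s_i>0. \tag{1}$$

Coudret, Durrieu and Saracco (2012) estimate $f$ with the smallest bandwidth that leaves at most $k$ modes. Their consistency theorem needs $k\ge N(f)$, and for mixtures they propose $k=m$. Define

$$M_K(m):=\sup\{N(f): f\text{ is of the form (1)}\}. \tag{2}$$

The choice $k=m$ is always legitimate exactly when $M_K(m)\le m$. We ask for which $K$ this holds for every $m$.

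Several sufficient conditions are known. Carreira-Perpiñán and Williams (2003) treat the normal density. Coudret et al. (2012, Section 4) observe that convexity on each side of a point is enough. Student densities are covered by a conjecture of Gabrielov, Novikov and Shapiro (2007), recently proved by Duan (2026) and by Oliveira (2026).

In the other direction, counterexamples are available. Referring to Hall et al. (2004), Coudret et al. note that the bound can fail for components proportional to $(1-x^2)_+^\theta$. Polyanskiy and Wu (2020) obtain of the order of $m^2$ modes from specially constructed log-concave components. Babaud et al. (1986) characterize the Gaussian kernel by a different property, which concerns the smoothing of arbitrary signals as the bandwidth grows.

We prove converses to the sufficient conditions. Let $K$ be bounded, vanish at infinity and be smooth outside a finite set. If all its exponential moments are finite, then the bound holds only for the normal density and for two elementary classes: the convex class above and the one-sided monotone densities. In particular, the bound characterizes the normal law among smooth densities with such tails. For smooth densities with arbitrary tails, it determines the number of sign changes of every derivative.

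The difficulty is that the weights in (1) are nonnegative, so components cannot be subtracted. We show that a fixed number of components can imitate a polynomial of either sign. Against this background, we then create modes faster than we add components.

Section 2 states the results and Section 3 applies them to usual families. Section 4 returns to the critical bandwidth, and Section 5 concludes. All proofs are gathered in Appendix A.

## 2. Bounding the number of modes of a mixture

### 2.1. Assumptions on the density $K$

We use the following hypotheses.

- ($\mathcal H1$) $K$ is a bounded probability density, it tends to $0$ at $\pm\infty$, and it is $\mathcal C^\infty$ outside a finite set.
- ($\mathcal H2$) $\int e^{\lambda|x|}K(x)\,dx<\infty$ for every $\lambda>0$.

Hypothesis ($\mathcal H1$) is assumed throughout, whereas ($\mathcal H2$) is assumed only where stated. Functions that differ at finitely many points are identified. We write $S$ for the set of *singular points*, near which $K$ is not $\mathcal C^\infty$.

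**Remark 1.** Apart from boundedness, nothing is assumed at the singular points. Every compactly supported density satisfies ($\mathcal H2$).

A *component* is a function $K((\cdot-\mu)/s)$ with $s>0$. A *mixture* is a nonnegative combination of components, not necessarily normalized. The letter $C$ denotes finite constants that may depend on $K$ but not on $m$.

Let $f$ be continuous outside a finite set. We define $N(f)$ as the supremum of the integers $k$ for which there are continuity points $u_0<v_1<u_1<\dots<v_k<u_k$ with

$$f(v_i)>\max\{f(u_{i-1}),f(u_i)\},\qquad 1\le i\le k.$$

A flat top thus counts as one mode. We write $Z(f)$ for the number of sign changes of $f$, also computed at continuity points. The points that witness these counts can be moved off any null set. Therefore

$$f_n\to f\ \text{ a.e.}\quad\Longrightarrow\quad \liminf N(f_n)\ge N(f)\ \text{ and }\ \liminf Z(f_n)\ge Z(f). \tag{3}$$

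### 2.2. Sufficient conditions

Consider the following property.

- ($\mathcal C$) For some $t_0$, either $K$ is convex on both $(-\infty,t_0)$ and $(t_0,\infty)$, or $K$ vanishes on one of these half-lines and is monotone on the other.

**Proposition 1.** *If $K$ is a normal density or satisfies* ($\mathcal C$)*, then $M_K(m)=m$ for every $m$.*

This is essentially known, and Appendix A.1 recalls the argument.

### 2.3. A test based on Taylor remainders

Let $J\in\{0,1,\dots,\infty\}$ be the supremum of the integers $j$ such that each of $K',\dots,K^{(j)}$ takes both signs outside $S$. Up to order $J$, the derivatives of a mixture can be prescribed freely.

**Proposition 2.** *Let $j\le J$ be finite and let $x_1,\dots,x_q$ be distinct. There is a finite family of components, all smooth near these points, with the following property. Every real array $(b_{l,i})_{l\le q,\,1\le i\le j}$ equals $(B^{(i)}(x_l))$ for a mixture $B$ of this family whose weights are $O(\max|b_{l,i}|)$.*

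For $d\ge1$ and $t\notin S$, put

$$\rho_{d,t}(y)=y^{-d}\Big[K(t+y)-\sum_{i=0}^{d-1}\frac{K^{(i)}(t)}{i!}\,y^i\Big],\qquad \rho_{d,t}(0)=\frac{K^{(d)}(t)}{d!}.$$

This function is continuous at $0$ and tends to $0$ at $\pm\infty$. A single excess oscillation of it can be repeated indefinitely.

**Proposition 3.** *Let $1\le d\le J$ and $t\notin S$.*

(a) *If $Z(\rho_{d,t})\ge3$ and $\rho_{d,t}(0)\neq0$, then $M_K(m)\ge 2m-C$.*

(b) *If $Z(\rho_{d,t}-c)\ge4$ for some $c\ne0$, then $M_K(m)\ge \frac32m-C$.*

These propositions are proved in Appendices A.2 and A.3.

### 2.4. Smooth components

A smooth nonnegative function $K$ that vanishes at infinity is called *bell-shaped* if $Z(K^{(n)})=n$ for every $n\ge0$.

**Theorem 1.** *Assume* ($\mathcal H1$) *and $S=\emptyset$. Then either $K$ is bell-shaped, or $M_K(m)\ge2m-C$ for all $m$.*

Bell-shaped densities have a rigid structure.

**Theorem A** (Kwaśnicki and Simon (2022), Corollary 1.9). *A bell-shaped probability density is the density of*

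$$b+aG+\sum_k\lambda_k(E_k-1)+Y.$$

*Here the variables are independent, $G$ is standard normal, the $E_k$ are standard exponential, and $a,b,\lambda_k$ are real with $\sum\lambda_k^2<\infty$. The law of $Y$ consists of a possible atom at $0$ and a density $p$ such that $p(x)$ and $p(-x)$ are completely monotone on $(0,\infty)$.*

**Corollary 1.** *Assume* ($\mathcal H1$)*,* ($\mathcal H2$) *and $S=\emptyset$. If $K$ is not normal, then $M_K(m)\ge2m-C$ for all $m$.*

Appendix A.4 contains the proofs of Theorem 1 and Corollary 1.

**Remark 2.** The factor 2 cannot be improved. Let $K$ be a mixture of two distinct normal densities with positive weights. Proposition 1 and Corollary 1 give $2m-C\le M_K(m)\le2m$, however close the two densities are.

### 2.5. Components with singular points

With two singular points, no condition on the tails is needed.

**Theorem 2.** *Assume* ($\mathcal H1$)*. If $S$ has at least two points and* ($\mathcal C$) *fails, then $M_K(m)\ge\frac87m-C$ for all $m$. If moreover $K$ is not piecewise polynomial, then $M_K(m)\ge2m-C$.*

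**Theorem 3.** *Assume* ($\mathcal H1$) *and* ($\mathcal H2$)*. If $S$ has exactly one point and* ($\mathcal C$) *fails, then $M_K(m)\ge\frac32m-C$ for all $m$.*

See Appendices A.5 and A.6 for the proofs.

### 2.6. The characterization

Proposition 1, Corollary 1 and Theorems 2 and 3 cover all cases, and together give the main result.

**Theorem 4.** *Assume* ($\mathcal H1$) *and* ($\mathcal H2$)*. If $K$ is normal or satisfies* ($\mathcal C$)*, then $M_K(m)=m$ for all $m$. Otherwise $M_K(m)\ge\frac87m-C$ for all $m$.*

## 3. Usual families of components

In each example the shape is fixed, while the weights, locations and scales are free.

- **Compact support.** Under ($\mathcal H1$), the bound holds for all $m$ if and only if ($\mathcal C$) holds. For continuous $K$, the convexity criterion of Coudret et al. is therefore necessary as well as sufficient. The bound holds for the uniform and triangular densities. It fails for $(1-x^2)_+^\theta$ for every $\theta>0$.
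- **Beta densities** with parameters $\alpha,\beta\ge1$. The bound holds for all $m$ if and only if $\min(\alpha,\beta)=1$.
- **Exponential power densities**, proportional to $\exp(-|x|^p)$. The bound holds for all $m$ if and only if $p\le1$ or $p=2$.
- **Skew-normal densities.** Every nonzero skewness parameter gives $M_K(m)\ge2m-C$.
- **Student densities.** For $\alpha\ge1/2$, a nonconstant function $\sum_{i\le m}\zeta_i((x-\mu_i)^2+s_i^2)^{-\alpha}$ has at most $2m-1$ critical points (Duan (2026); Oliveira (2026)). Hence $M_K(m)=m$, and ($\mathcal H2$) cannot be removed from Theorem 4.

## 4. Consequence for the critical bandwidth

Suppose that $N(f)>m$. Every $L_1$-convergent sequence has a subsequence that converges almost everywhere. By (3), the continuous densities with at most $m$ modes therefore stay at a positive $L_1$ distance from $f$.

Now let $K$ satisfy ($\mathcal H1$) and ($\mathcal H2$), and suppose that it is not normal and does not satisfy ($\mathcal C$). For every large $m$, Theorem 4 provides an $m$-component mixture that no continuous estimator with at most $m$ modes can estimate consistently in $L_1$. This applies to the Gaussian kernel estimator with critical bandwidth for $k=m$, even though the number of components is known.

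## 5. Concluding remarks

Under ($\mathcal H1$) and ($\mathcal H2$), the number of components bounds the number of modes for only two reasons. Either each mode is tied to a singular point of a component, as under ($\mathcal C$), or the components are normal.

Our constructions use the freedom of weights and scales in (1), and they give no lower bound on the depth of the extra modes. They do not settle the case of a common scale. For heavier tails, Theorems 1 and 2 leave two classes undecided: bell-shaped densities, and densities with one singular point that do not satisfy ($\mathcal C$).

## Appendix A. Proofs

### A.1. Proof of Proposition 1

Widely spaced translates give $M_K(m)\ge m$. For the normal density, the upper bound is that of Carreira-Perpiñán and Williams (2003).

Under ($\mathcal C$), the mixture (1) is convex or monotone on each interval that contains none of the points $\mu_i+s_it_0$. Choose the witnesses $u_i,v_i$ away from these points. Each of the disjoint intervals $(u_{i-1},u_i)$ must then contain one of them, so $N(f)\le m$. ∎

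### A.2. Proof of Proposition 2

There is nothing to prove for $j=0$. Otherwise, consider the convex cone in $\mathbb R^{qj}$ generated by the arrays $(g^{(i)}(x_l))$, where $g$ is a component smooth near all the $x_l$. If this cone is not the whole space, there are numbers $p_{l,i}$, not all zero, such that

$$\sum_{l,i}p_{l,i}\,s^{-i}K^{(i)}\Big(\frac{x_l-\mu}{s}\Big)\ge0$$

whenever no argument lies in $S$.

Choose $p_{l_0,i_0}\neq0$ with $i_0$ maximal, and put $\mu=x_{l_0}-st$. Multiply by $s^{i_0}$ and integrate in $t$ against a nonnegative test function $\chi$ with compact support outside $S$. Now let $s\to0$. The terms with $l\ne l_0$ tend to zero, by integration by parts and because $K$ vanishes at infinity. So do the terms with $l=l_0$ and $i<i_0$.

Hence $p_{l_0,i_0}\int K^{(i_0)}\chi\ge0$ for all such $\chi$, which contradicts $i_0\le J$. The cone is therefore $\mathbb R^{qj}$. Represent each coordinate vector and its opposite by a mixture, and take the components used. ∎

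### A.3. Proof of Proposition 3

Starting from a nonzero constant $c_0$, we construct functions

$$h(y)=c_0+\sum_{i=1}^r w_i\,\rho_{d,t_i}(y/s_i),\qquad w_i,s_i>0,\quad h(0)\ne0.$$

Consider adding a term $w\rho(y/s)$, where $\rho=\rho_{d,t'}$, and let $s\to0$. At a fixed $y\ne0$ the new function tends to $h(y)$. At $y=sz$ it tends to $h(0)+w\rho(z)$, which has the sign of $h(0)$ for large $|z|$. Thus, if $Z(h)\ge n$ and $Z(h(0)+w\rho)\ge k$, the new function has at least $n+k$ sign changes for small $s$.

In case (a), take $t'=t$ and $w$ large. Then $h(0)+w\rho$ is nonzero at $0$ and has at least three sign changes. It has the same sign at both ends, so it has at least four. After $r$ steps, $Z(h)\ge4r$.

In case (b), perturb $c$ so that $c\neq\rho_{d,t}(0)$. If $c\,h(0)<0$, take $t'=t$ and $w=-h(0)/c$, which adds four sign changes. Otherwise, since $d\le J$, we can choose $t'$ with $K^{(d)}(t')h(0)<0$. A large $w$ then adds two sign changes and reverses the sign at $0$. This second step is never needed twice in a row, so $Z(h)\ge3r-1$.

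Now

$$F(y):=y^dh(y)=P(y)+\sum_{i=1}^r w_is_i^d\,K(t_i+y/s_i),$$

where $P$ is a polynomial of degree at most $d$. We have $Z(F)\ge Z(h)-1$ and $N(F)\ge Z(F)/2-1$.

It remains to replace $P$ by a mixture. For $0<\delta<1$, Proposition 2 gives mixtures $B_\delta$ of a fixed family, with bounded weights, such that $B_\delta^{(i)}(0)=\delta^{d-i}P^{(i)}(0)$ for $1\le i\le d$. By Taylor's formula,

$$\delta^{-d}\,[B_\delta(\delta y)-B_\delta(0)]\longrightarrow P(y)-P(0)\qquad(\delta\to0).$$

Additive constants do not affect $N$, and the size of the family does not depend on $r$. So (3) gives $M_K(r+C)\ge N(F)$, which proves both statements. ∎

### A.4. Proof of Theorem 1 and Corollary 1

**Lemma 1.** *Suppose that $\sigma K^{(n)}$ is a nonnegative distribution on $\mathbb R\setminus\{t_0\}$, for some $n\ge1$ and $\sigma=\pm1$. Then* ($\mathcal C$) *holds. In particular, if $S$ has at most one point and* ($\mathcal C$) *fails, then $J=\infty$.*

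*Proof.* If $n=1$, then $K$ is monotone in the same direction on both half-lines, so it vanishes on one of them.

Let $n\ge2$ and consider one half-line. After mollification we may assume that $K$ is smooth there. Then $K^{(n-1)}$ is monotone. Its limit at infinity is $0$ because $K\to0$, so it has constant sign. Repeating the argument shows that $K''$ has constant sign. A nonnegative concave function on a half-line that tends to $0$ is zero. Hence $K$ is convex. ∎

Say that $g$ has property (R) on an open interval $I$ if, whenever $\alpha<\beta$ lie in $I$ and $g'(\alpha)g'(\beta)<0$, the function $g$ takes the sign of $g'(\alpha)$ somewhere in $(\alpha,\beta)$. This is a form of the classical rule of de Gua and Fourier, which excludes positive minima and negative maxima (see Pólya (1930)). Applying it between consecutive points where $g'$ alternates in sign gives

$$Z(g'|_I)\le Z(g|_I)+1. \tag{4}$$

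**Lemma 2.** *Suppose that $J=\infty$ and that some $K^{(n)}$, $n\ge0$, fails* (R) *on an interval disjoint from $S$. Then $M_K(m)\ge2m-C$.*

*Proof.* Put $d=n+1$. We treat the case where $K^{(d)}(\alpha)<0<K^{(d)}(\beta)$ and $K^{(n)}\ge0$ on $[\alpha,\beta]$. In the other case all signs are reversed.

Let $t^*=\sup\{t\in[\alpha,\beta]:K^{(d)}(t)<0\}$. The integral form of Taylor's remainder gives $\rho_{d,t^*}(\beta-t^*)>0$. By continuity, there is $t\in[\alpha,\beta)$ such that $K^{(d)}(t)<0$ and $\rho_{d,t}(\beta-t)>0$.

The function $K^{(n)}$ is nonnegative on $[t,\beta]$ and has negative slope at $t$, so $K^{(n)}(t)>0$. Moreover $y\rho_{d,t}(y)\to-K^{(n)}(t)/n!$ as $|y|\to\infty$. Thus $\rho_{d,t}$ is positive near $-\infty$, negative at $0$, positive at $\beta-t$ and negative near $+\infty$. Proposition 3(a) applies. ∎

A smooth density cannot satisfy ($\mathcal C$), since it would be convex or monotone on the whole line. So $J=\infty$ by Lemma 1. If some derivative fails (R) on $\mathbb R$, Lemma 2 gives the second alternative of Theorem 1.

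Otherwise (4) yields $Z(K^{(n)})\le n$ for all $n$. Every derivative is then monotone near $\pm\infty$, and so tends to zero there. Rolle's theorem gives $Z(K^{(n+1)})\ge Z(K^{(n)})+1$. Hence $K$ is bell-shaped, and Theorem 1 follows.

For Corollary 1, suppose that $K$ is bell-shaped and satisfies ($\mathcal H2$). By independence, each summand in Theorem A has all its exponential moments. This forces every $\lambda_k$ to be zero. By Bernstein's theorem, a nonzero completely monotone function is bounded below by some $ce^{-\lambda x}$ with $c>0$. Hence $Y=0$ and $K$ is normal. ∎

### A.5. Proof of Theorem 2

For $t\in S$, let $d(t)$ be the least $d\ge1$ such that the distribution $K^{(d)}$ is not a bounded function near $t$. This integer is finite because $t$ is singular. Writing $d=d(t)$, we call $t$ *active with sign* $\varepsilon=\pm1$ in either of two cases.

- (I) We have $d\le J$, and outside $S$ the function $\varepsilon K^{(d)}$ is unbounded above in every neighbourhood of $t$.
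- (II) The function $K^{(d-1)}$ has a jump of sign $\varepsilon$ at $t$, and outside $S$ the function $\varepsilon K^{(d)}$ is bounded above near $t$. Moreover, either $d\le J$, or $d=J+1$ and $\varepsilon K^{(d)}$ is nonpositive and not identically zero outside $S$.

Every $t$ with $d(t)\le J$ is active. Indeed, if $K^{(d)}$ is bounded on a punctured neighbourhood of $t$, then $K^{(d-1)}$ has one-sided limits at $t$, and they must differ.

**Lemma 3.** *If there are two active points, then $M_K(m)\ge2m-C$.*

*Proof.* Let $t_1<t_2$ be active, with orders $d_l$ and signs $\varepsilon_l$. Put $j=\min\{J,\max(d_1,d_2)\}$. Call a mixture $f$ *ready* at $x_1<x_2$ if the following conditions hold:

- its components have positive weights and are smooth near $x_1$ and $x_2$;
- their arrays of derivatives of orders $1,\dots,j$ at these points span $\mathbb R^{2j}$;
- for $l=1,2$,

$$f^{(i)}(x_l)=0\quad(1\le i<d_l),\qquad \varepsilon_lf^{(d_l)}(x_l)<0. \tag{5}$$

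To obtain such a mixture, start with the family of Proposition 2 with unit weights. For each $l$ with $d_l=J+1$, add a component $g$, smooth at both points, with $\varepsilon_lg^{(d_l)}(x_l)<0$. By (II), no component can reverse this sign. Then adjust the derivatives up to order $j$ by Proposition 2.

Let $D(f)$ be the supremum of the numbers of sign changes in sequences of increments $f(b_i)-f(a_i)$, where $a_1<b_1\le a_2<b_2\le\cdots$ are continuity points. Then $N(f)\ge(D(f)-1)/2$. It suffices to turn any ready $f$ with $D(f)<\infty$ into a ready $\tilde f$ that has one more component and satisfies $D(\tilde f)\ge D(f)+4$.

*Protecting the existing oscillations.* By (5), for small $\eta$ the function $f$ is strictly monotone on $[x_l-2\eta,x_l]$ and on $[x_l,x_l+2\eta]$. Hence $D(f)$ can be witnessed by intervals outside the sets $(x_l-\eta,x_l+\eta)$. We may include among them the *outer intervals* $[x_l-2\eta,x_l-\eta]$ and $[x_l+\eta,x_l+2\eta]$. The signs of all these increments persist under uniformly small perturbations.

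*Adding a component.* Let $g$ be the component that places $t_1,t_2$ at $x_1,x_2$, and put $f_w=f+wg$. Choose $\gamma>0$ small, then $w$ sufficiently small given $\gamma$, and then $\ell$ sufficiently small given $w$. For each $l$ we select a point $\tilde x_l$ near $x_l$. We write $d,\varepsilon$ for $d_l,\varepsilon_l$.

In case (II), take $\tilde x_l=x_l-\ell$. In case (I), work on a side of $x_l$ where $\varepsilon g^{(d)}$ is unbounded above. There $\varepsilon f_w^{(d)}$ is below $-\gamma$ at distance $\gamma^2$ from $x_l$, and above $\gamma$ at some closer point. Apply the mean value theorem on an interval where it crosses $[-\gamma,\gamma]$. This gives a point $\tilde x_l$ with

$$|f_w^{(d)}(\tilde x_l)|\le\gamma,\qquad |f_w^{(d+1)}(\tilde x_l)|\ge2/\gamma .$$

In both cases $f_w^{(i)}(\tilde x_l)=O(\gamma)$ for $1\le i<d$, because these derivatives of $g$ are bounded near $x_l$. The spanning condition holds uniformly near $(x_1,x_2)$. A change of size $O(\gamma)$ in the old weights therefore cancels all these derivatives, and also the one of order $d$ in case (I). The weights remain positive. Call the result $\tilde f$.

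*Creating the new oscillations.* We arrange that (5) holds for $\tilde f$ at $\tilde x_l$, and that some $x_l^*$ close to $x_l$ satisfies

$$\varepsilon\,\frac{\tilde f(x_l^*)-\tilde f(\tilde x_l)}{(x_l^*-\tilde x_l)^d}>0. \tag{6}$$

In case (II), condition (5) holds because $\varepsilon g^{(d)}$ is bounded above. Take $x_l^*=x_l+\ell$ and let $\kappa$ be the jump of $g^{(d-1)}$ at $x_l$. By Taylor's formula, the numerator in (6) is $w\kappa\,\ell^{d-1}/(d-1)!+o(\ell^{d-1})$ as $\ell\to0$. It has sign $\varepsilon$.

In case (I), the first nonzero derivative of $\tilde f$ at $\tilde x_l$ has order $d+1$. So (6) holds at some nearby point on one side. A last, arbitrarily small change of the weights makes $\varepsilon\tilde f^{(d)}(\tilde x_l)$ negative. It can be chosen to preserve all the other equalities and strict inequalities at both points.

Thus $\tilde f$ is ready at $\tilde x_1,\tilde x_2$. Move away from $\tilde x_l$ on the side of $x_l^*$. By (5), $\tilde f$ first varies in the same direction as on the outer interval of that side. By (6), it varies in the opposite direction somewhere before $x_l^*$. It then returns to the first direction on the outer interval. Each of the two points thus adds two sign changes, and $D(\tilde f)\ge D(f)+4$. ∎

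If $J=\infty$, every singular point is active and Lemma 3 applies.

Let $J<\infty$, and choose $\sigma=\pm1$ with $\sigma K^{(J+1)}\ge0$ outside $S$. Let $E_\sigma\subset S$ be the set of points near which $\sigma K^{(J+1)}$ is not a nonnegative distribution. By Lemma 1, $E_\sigma$ has at least two points.

Suppose that $t\in E_\sigma$ and $d(t)>J$. Near $t$, the function $\sigma K^{(J)}$ is bounded, and it is nondecreasing on each side. It must therefore jump downwards at $t$. Unless $K^{(J+1)}$ vanishes identically outside $S$, the point $t$ is then active with sign $-\sigma$. In that case all points of $E_\sigma$ are active, and Lemma 3 again gives $2m-C$.

In the remaining case, $K$ is piecewise polynomial of degree at most $J$, and both values of $\sigma$ are allowed. Call $t\in S$ a *multiple knot* if $d(t)\le J$, and a *simple knot* otherwise. At a simple knot only $K^{(J)}$ jumps. Lemma 3 applies if there are two multiple knots. Since $E_{+1}$ and $E_{-1}$ each have at least two points, two situations are left:

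- (A) there is exactly one multiple knot, and there are simple knots with jumps of both signs;
- (B) there is no multiple knot, and there are at least two simple knots of each sign.

Let $F_1,\dots,F_p$ be components multiplied by positive weights. Call $x$ a *node* of this family in either of two cases. In the first, exactly one $F_i$ is singular at $x$, through a multiple knot. In the second, exactly two are singular at $x$, through simple knots, and the jumps of their $J$th derivatives add up to zero.

**Lemma 4.** *If some family of $p$ weighted components has $q$ nodes, then $M_K(m)\ge qm/p-C$.*

*Proof.* Choose distinct $\theta_1,\dots,\theta_p\in(0,1)$. For fixed $n$ and small $\delta$, put

$$G(x)=\sum_{i=1}^p\sum_{k=0}^{n-1}F_i\big(x-\delta(k+\theta_i)\big).$$

Let $\mathsf B_r$ be the Bernoulli polynomials and $\{\cdot\}$ the fractional part. For $0<y<n$, outside a finite set,

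$$T_{a,\theta}(y):=\sum_{k=0}^{n-1}(y-k-\theta)_+^a=\frac{\mathsf B_{a+1}(y-\theta+1)-\mathsf B_{a+1}(\{y-\theta\})}{a+1}.$$

Let $x$ be a node, and consider $G(x+\delta y)$ on $(0,n)$, modulo polynomials of degree at most $J$. At a node of the first kind it equals $c\,\delta^aT_{a,\theta_i}(y)+O(\delta^{a+1})$, with $c\ne0$ and $a<J$. At a node of the second kind it equals $c\,\delta^a(T_{a,\theta_i}-T_{a,\theta_{i'}})(y)$, with $c\neq0$ and $a=J$. In this difference the terms of degree $J+1$ cancel.

In both cases, $G(x+\delta y)$ is a polynomial of degree at most $J$ plus $\delta^a(\pi(y)+o(1))$. Here $\pi$ is $1$-periodic. It is not constant, because its $a$th derivative jumps.

The components given by Proposition 2 with $j=J$ are polynomials of degree at most $J$ on fixed neighbourhoods of the nodes. A mixture of them therefore cancels all the polynomial parts, up to constants. By (3), at least $n-1$ modes then appear near each node when $\delta$ is small. Hence $M_K(pn+C)\ge q(n-1)$. ∎

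In situation (A), take $K$ and a second weighted component whose negative simple knot cancels a positive simple knot of $K$. For a generic scale, no other knots coincide. The two multiple knots are also nodes, so $p=2$ and $q=3$.

In situation (B), let $a,a'$ be simple knots with positive jumps and $b,b'$ simple knots with negative jumps. Write $\kappa(\cdot)$ for the absolute values of the jumps. Take $K$ and a distant translate of $K$. We join each of these four knots, at position $u$ in the first copy, to the same knot, at position $v$ in the second copy.

Suppose that its jump is $\tau>0$. Use three weighted components, whose knots and jumps are as follows.

| Component | First knot | Jump | Second knot | Jump |
|---|---|---|---|---|
| 1 | $b'$ at $u$ | $-\tau$ | $a$ at $u_1$ | $\tau\kappa(a)/\kappa(b')$ |
| 2 | $b$ at $u_1$ | $-\tau\kappa(a)/\kappa(b')$ | $b'$ at $u_2$ | $-\tau\kappa(a)/\kappa(b)$ |
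| 3 | $a$ at $u_2$ | $\tau\kappa(a)/\kappa(b)$ | $b$ at $v$ | $-\tau$ |

The jumps cancel at $u,u_1,u_2$ and $v$. The scales are positive provided that $u_1-u$, $u_2-u_1$ and $v-u_2$ have the signs of $a-b'$, $b'-b$ and $b-a$. These last three numbers are nonzero and sum to zero, so both signs occur among them. The admissible pairs $(u_1,u_2)$ therefore form a nonempty open set. For a negative jump, exchange the roles of $(a,a')$ and $(b,b')$.

Any unwanted coincidence between these points, or between one of them and another knot, is a proper affine condition on the eight intermediate points. A generic choice thus gives $p=2+12=14$ and $q=16$. Lemma 4 completes the proof. ∎

### A.6. Proof of Theorem 3

The next lemma uses a device of Hirschman (1950) and of Kwaśnicki and Simon (2022), in which a high derivative is multiplied by a polynomial with the same sign changes.

**Lemma 5.** *Assume* ($\mathcal H2$)*. If $K$ is smooth on $(0,\infty)$ and the numbers $z_n=Z(K^{(n)}|_{(0,\infty)})$ are bounded, then $K=0$ on $(0,\infty)$.*

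*Proof.* Let $z_n\le z$ for all $n$. Fix $x_0>0$, and put $g(x)=K(x_0+x)$ and $\nu_k=\int_0^\infty x^kg(x)\,dx/k!$. By ($\mathcal H2$), $\nu_k^{1/k}\to0$.

The function $g$ is eventually monotone, so it decays faster than any exponential. Each $g^{(n)}$ is also eventually monotone, and thus lies between two neighbouring $n$th finite differences of $g$. It therefore decays equally fast. Integration by parts gives

$$\int_0^\infty\Big(\frac xn\Big)^k\,\frac{(-x)^ng^{(n)}(x)}{n!}\,dx=\frac{(n+k)!}{n!\,n^k}\,\nu_k\longrightarrow\nu_k\qquad(n\to\infty).$$

Choose polynomials $P_n$ of degree at most $z$, with coefficient vectors of norm one, such that $P_n(x/n)(-1)^ng^{(n)}(x)\ge0$ on $(0,\infty)$. Along a subsequence, the coefficients converge to some $(p_0,\dots,p_z)\ne0$. The numbers $h_k=\sum_ip_i\nu_{k+i}$ are then limits of moments of nonnegative measures on $(0,\infty)$. Hence $h_k\ge0$ and $h_k^2\le h_{k-1}h_{k+1}$.

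If $h_k>0$ for some $k\ge1$, the sequence is bounded below by a positive geometric sequence. This contradicts $\nu_k^{1/k}\to0$, so $h_k=0$ for all $k\ge1$. Solving this relation for its first term with nonzero coefficient gives $\nu_k\le C\sup_{i>k}\nu_i$ for large $k$. By iteration, $\nu_k\le C^r\sup_{i\ge k+r}\nu_i$, which tends to $0$ as $r\to\infty$. Thus $g=0$, and $x_0$ was arbitrary. ∎

We may assume that $S=\{0\}$. By Lemma 1, $J=\infty$. Suppose that the conclusion of Theorem 3 is false. By Lemma 2, every $K^{(n)}$ has property (R) on both half-lines. By Proposition 3(b),

$$Z(\rho_{d,t}-c)\le3\qquad\text{for all }d\ge1,\ t\ne0,\ c\ne0. \tag{7}$$

*Step 1: the derivatives at $0+$.* By (4), $z_n\le n$. Each derivative is thus monotone near $0+$, and $a_n=K^{(n)}(0+)$ exists in $[-\infty,\infty]$. We claim that

$$a_n\text{ and }a_{n+1}\text{ have strictly opposite signs}\quad\Longrightarrow\quad z_{n+1}\le z_n. \tag{8}$$

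Take a longest sequence of points at which $K^{(n+1)}$ alternates in sign. Its first point can be chosen so close to $0$ that $K^{(n)}$ and $K^{(n+1)}$ have opposite signs there. Property (R) supplies $z_{n+1}$ further points, and $K^{(n)}$ alternates along the resulting $z_{n+1}+1$ points. This proves (8).

By (8) and Lemma 5, the $a_n$ cannot alternate strictly for all large $n$. If some $a_n$ were infinite, all later ones would be infinite with alternating signs. So all the $a_n$ are finite. By reflection, so are all the left limits.

Since $0$ is singular, there is a least order $r\ge0$ at which the derivative has a jump $\kappa\neq0$. Reflecting if necessary, we assume that $K$ is not identically zero on $(0,\infty)$.

*Step 2: the jump forces alternation.* For $d>r$ and $y\ne0$, put

$$R_d(y)=\lim_{t\downarrow0}\rho_{d,t}(y)=y^{-d}\Big[K(y)-\sum_{i<d}\frac{a_i}{i!}y^i\Big].$$

As $y\uparrow0$, we have $R_d(y)\sim-\kappa y^{r-d}/r!$. This tends to $\sigma_d\infty$, where $\sigma_d=\pm1$ and $\sigma_{d+1}=-\sigma_d$. Put $Q_d=\sigma_dR_d$ and $b_d=Q_d(0+)=\sigma_da_d/d!$. We claim that

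$$Q_d(y)\le\max(b_d,0)\qquad\text{for all }y>0. \tag{9}$$

Otherwise, choose $y_0>0$ and $c$ with $\max(b_d,0)<c<Q_d(y_0)$. Then $Q_d-c$ has signs $-,+,-,+,-$ near $-\infty$, $0-$, $0+$, $y_0$ and $+\infty$. By (3), this contradicts (7).

We also have the identity

$$Q_{d+1}(y)=\frac{b_d-Q_d(y)}{y}.$$

Suppose that $b_d\ge0$. Then (9) gives $Q_{d+1}\ge0$ on $(0,\infty)$, so $b_{d+1}\ge0$. If $b_{d+1}=0$, then (9) also gives $Q_{d+1}=0$ there. The function $K$ would be a polynomial on $(0,\infty)$, hence zero, which is excluded. Thus $b_d\ge0$ implies $b_{d+1}>0$.

The $b_d$ therefore have one strict sign for all large $d$. Since the $\sigma_d$ alternate, the $a_d$ alternate strictly for all large $d$. This contradicts Step 1. ∎
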